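\documentclass[a4paper,oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmq}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}

\title{HWI inequalities on transitive graphs without curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade and Fathi proved an HWI inequality on the discrete torus whose constant does not depend on the size of the torus. We ask what becomes of it on other homogeneous graphs. We show that the uniform measure on any finite connected vertex-transitive graph satisfies $H\leq C\log|V|\,W_2\sqrt I$, where $C$ is universal, and that $\log|V|$ can be replaced by the doubling exponent of the graph. Lamplighter graphs show that both bounds are optimal up to the value of $C$. We then determine the finitely generated subgroups of $\GL_n(\Q)$ whose reductions modulo primes satisfy the inequality with a constant independent of the prime.
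\end{abstract}

\section{Introduction}

The HWI inequality of Otto and Villani \cite{OV} bounds the relative entropy $H$ in terms of the quadratic transport distance $W_2$ and the Fisher information $I$. When $\mu$ is the normalized volume of a compact manifold with nonnegative Ricci curvature, it reads
\begin{equation}\label{hwi}
H(\nu|\mu)\leq \kappa\, W_2(\nu,\mu)\sqrt{I(\nu|\mu)},
\end{equation}
with $\kappa=1$. Discrete analogues have been derived from discrete notions of curvature, with $W_2$ replaced by a modified distance \cite{EM,GRST}. Courtade and Fathi \cite{CF} instead adapted a coupling argument of Y.~Wu, and obtained inequalities on the hypercube and the discrete torus that involve ordinary transport costs. Their result for the torus implies that \eqref{hwi} holds on $\Z/N\Z$, for the uniform measure and the graph distance, with $\kappa$ independent of $N$.

Inequality \eqref{hwi} makes sense on any finite connected graph $G=(V,E)$, and we write $\kappa(G)$ for its best constant. The result of \cite{CF} then says that $\kappa$ is bounded over the finite quotients of $\Z$. This suggests two questions. How large can $\kappa$ be on a homogeneous graph? And which groups can take the place of $\Z$?

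Our main result answers the first question. For every finite connected vertex-transitive graph, of any degree,
\begin{equation}\label{main}
\kappa(G)\leq C\,D(G)\leq C\log|V|,\qquad\text{where}\quad D(G):=\sup_{r>0}\,\log\frac{v(2r)}{v(r)},
\end{equation}
$v(r)$ is the number of points in a ball of radius $r$, and $C$ is universal (Theorem \ref{thm_trans}). Both bounds are attained, up to a constant factor, by cubic Cayley graphs of lamplighter groups (Theorem \ref{thm_lower}). Without transitivity, $\kappa$ can be at least of order $\sqrt{|V|}/\log|V|$, even when all degrees are at most $3$.

We answer the second question for the reductions modulo primes of a finitely generated group $\Gamma\subset\GL_n(\Q)$. Let $\mathbf P$ be the largest connected perfect algebraic subgroup of its Zariski closure. Then $\kappa(\Gamma \bmod p)$ is bounded if $\Gamma/(\Gamma\cap\mathbf P)$ is virtually nilpotent, and tends to infinity otherwise (Theorem \ref{thm_matrix}). So the torus inequality extends to the Heisenberg groups over $\mathbb F_p$ and to the standard Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$, but not to the groups generated by $x\mapsto x+1$ and $x\mapsto 2x$. We also show that $\kappa$ is unbounded over the finite quotients of any finitely generated, residually finite, amenable group of exponential growth, and over those of the first Grigorchuk group.

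These results are not explained by curvature. For large $p$, the standard Cayley graph of the Heisenberg group is $4$-regular with girth $8$, so its Ollivier and Bakry--\'Emery curvatures are those of a tree. Large expanders of bounded degree are never nonnegatively curved in either sense \cite{Sal}. In the subelliptic setting, a modified HWI inequality was proved by Baudoin and Bonnefont \cite{BB} under a generalized curvature condition. We do not know of an earlier published HWI inequality covering all transitive graphs.

The proof of \eqref{main} keeps the outline of \cite{CF} and of the semigroup proof of Bobkov, Gentil and Ledoux \cite{BGL}: regularize $\nu$, pay for the regularization with the Fisher information, and pay for the rest with the transport distance. It borrows several other ideas. Polyanskiy and Wu \cite{PW} used log-Lipschitz densities to compare entropies along a coupling. Averaging over geodesics is the classical route to pseudo-Poincar\'e inequalities on groups \cite{CSC}. Attaching a scale to each point is in the spirit of pointwise Sobolev inequalities \cite{Haj}, and we sum over scales with the truncation used in Marcinkiewicz interpolation.

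\begin{rmq}
We do not optimize numerical constants, and our bounds do not improve on \cite{CF} for the torus or the hypercube. We also leave open whether some residually finite group of intermediate growth has $\kappa$ bounded over its finite quotients.
\end{rmq}

\section{Setting and method}

\subsection{The HWI constant of a graph}

Let $G=(V,E)$ be a finite connected graph, possibly with loops and multiple edges, with graph distance $d$ and uniform probability measure $\mu$. For a function $f$ and probability measures $\nu,\nu'$ on $V$, set
\begin{align*}
S(\nu)&=-\sum_x\nu(x)\log\nu(x), & H(\nu|\nu')&=\sum_x\nu(x)\log\frac{\nu(x)}{\nu'(x)},\\
\cE(f)&=\sum_{xy\in E}(f(x)-f(y))^2, & W_2(\nu,\nu')^2&=\inf_{X\sim\nu,\,Y\sim\nu'}\E[d(X,Y)^2].
\end{align*}
We use two versions of the Fisher information,
\[
I(\nu|\mu)=\sum_{xy\in E}(\nu(x)-\nu(y))(\log\nu(x)-\log\nu(y)),\qquad J(\nu)=\cE(\sqrt\nu)\leq \frac14 I(\nu|\mu).
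\]
The first is the one used on the torus in \cite{CF}. We define $\kappa(G)$ as the smallest $\kappa\geq0$ for which \eqref{hwi} holds for all $\nu$ with full support. Norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the counting measure, and balls are closed. The letters $C,c$ denote positive universal constants that may change from line to line.

A finitely generated group $\Gamma$ always comes with a finite symmetric generating family $\Sigma$, in which repetitions are allowed, and with the word length $|\cdot|$. We identify $\Gamma$ and each of its quotients $Q$ with their Cayley graphs for $\Sigma$. A sum over edges is then $\frac12\sum_x\sum_{s\in\Sigma}$, taken over the pairs $(x,xs)$. Writing $g$ as a product of generators gives
\begin{equation}\label{word}
\sum_x(f(xg)-f(x))^2\leq 2|g|^2\cE(f).
\end{equation}

Two more elementary facts will be used several times. If $K$ is a stochastic matrix and $f\geq0$, the triangle inequality in $L^2(K(x,\cdot))$ gives
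\begin{equation}\label{triangle}
\Big(\sqrt{K(f^2)(x)}-f(x)\Big)^2\leq\sum_zK(x,z)(f(z)-f(x))^2.
\end{equation}
If $\alpha,\beta$ are probability measures and $\beta>0$, then
\begin{equation}\label{hell}
\sum_{x:\,\alpha(x)\leq4\beta(x)}\alpha(x)\log\frac{\alpha(x)}{\beta(x)}\leq 9\,\|\sqrt\alpha-\sqrt\beta\|_2^2.
\end{equation}
Indeed, $a\log(a/b)\leq a-b+(a-b)^2/b\leq a-b+9(\sqrt a-\sqrt b)^2$ when $a\leq 4b$. Moreover the sum of $\alpha-\beta$ over $\{\alpha\leq4\beta\}$ is nonpositive, because its sum over the complement is nonnegative.

\subsection{Roadmap}

The scheme of \cite{CF} needs a bound on the Fisher information along the heat flow, and an estimate of the relative entropy between two heat kernels. We assume neither, and replace the heat kernel by
\begin{equation}\label{kernel}
K_r(x,z)=\frac1{Z_r}\exp\Big(-\frac{D\,d(x,z)}{r}\Big),\qquad D=D(G),\quad r>0,
\end{equation}
where $Z_r$ normalizes the rows. On a transitive graph $Z_r$ does not depend on $x$, so $K_r$ is symmetric and stochastic. It has two useful properties.
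\begin{enumerate}
\item It moves points by a distance $O(r)$. As a result, the squared Hellinger distance between $\nu$ and $K_r\nu$ is $O(r^2J(\nu))$.
\item The function $\log K_r(\cdot,z)$ is $(D/r)$-Lipschitz, and hence so is $\log K_r\nu$.
\end{enumerate}

The difficulty lies in the dependence on $D$, which may be of order $\log|V|$. Covering arguments cost factors exponential in $D$. Even passing from the Hellinger distance to the relative entropy is too expensive at points where $K_r\nu$ is much smaller than $\nu$. At such a point we decrease the scale until $K_r\nu$ is at least $\nu/4$. The main estimate, Lemma \ref{lem_scales} (ii), shows that the inverse of the resulting scale is controlled in $L^2(\nu)$ by the Fisher information, with a universal constant.

\section{Vertex-transitive graphs}

We prove the inequality for an arbitrary pair of measures, and with the smaller of the two Fisher informations.

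\begin{thm}\label{thm_trans}
There is a universal constant $C$ such that, on any finite connected vertex-transitive graph $G$ and for all probability measures $\nu,\nu'$,
\[
S(\nu')-S(\nu)\leq C\,D(G)\,W_2(\nu,\nu')\sqrt{J(\nu)}.
\]
In particular, taking $\nu'=\mu$, we have $\kappa(G)\leq C\,D(G)\leq C\log|V|$.
\end{thm}

\begin{rmq}
Transitivity cannot be dropped. Join the roots of two copies of a complete binary tree by an edge, and let $\nu$ equal $3\mu/2$ on one copy and $\mu/2$ on the other. Then $H(\nu|\mu)$ is a positive constant, $I(\nu|\mu)=(\log3)/|V|$ and $W_2(\nu,\mu)\leq C\log|V|$. Hence $\kappa\geq c\sqrt{|V|}/\log|V|$.
\end{rmq}

\begin{rmq}
In \cite{CF}, the HWI inequality is deduced from a reverse transport-entropy inequality along the flow. Here we can go in the other direction. Let $p_t$ be the law of the walk on a transitive graph that starts at a vertex and crosses each edge at rate $1$. For $u\geq s$, the measure $p_u$ is a mixture of images of $p_s$ under automorphisms, so $W_2(p_u,\mu)\leq W_2(p_s,\mu)$. Since $\frac d{du}H(p_u|\mu)=-I(p_u|\mu)$, inequality \eqref{hwi} bounds $\frac{d}{du}(1/H(p_u|\mu))$ from below, and integrating gives
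\[
H(p_{s+t}|\mu)\leq \frac{C\,D(G)^2}{t}\,W_2(p_s,\mu)^2,\qquad s\geq0,\ t>0.
\]
See \cite{Ped} for entropy-Wasserstein estimates under a relaxed curvature assumption.
\end{rmq}

\begin{proof}[Proof of Theorem \ref{thm_trans}]
Write $W=W_2(\nu,\nu')$, $J=J(\nu)$ and $f=\sqrt\nu$. If $W=0$ then $\nu'=\nu$, and if $J=0$ then $\nu=\mu$, so we may assume that both are positive. Let $(X,Y)$ be an optimal coupling of $\nu$ and $\nu'$. Fix $r>0$, and for $j\geq0$ set
\begin{gather*}
r_j=2^{-j}r,\qquad \nu_j=K_{r_j}\nu,\qquad B_j=\{x:\nu_j(x)<\nu(x)/4\},\\
e_j(x)=\sum_zK_{r_j}(x,z)(f(z)-f(x))^2.
\end{gather*}
Each $\nu_j$ is a positive probability measure. Lemma \ref{lem_scales} below states that
\begin{equation}\label{two}
\sum_xe_j(x)\leq Cr_j^2J,\qquad\qquad \sum_{j\geq0}\frac{\nu(B_j)}{r_j^2}\leq CJ.
\end{equation}
By \eqref{triangle}, the first bound implies $\|\sqrt{\nu_j}-\sqrt\nu\|_2^2\leq Cr^2J$ for every $j$.

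\medskip
\emph{Step 1: the regularization.} Let $g=\sup_{j\geq0}2^{-j}\nu_j$. Since $a\leq12(\sqrt a-\sqrt b)^2$ when $a\geq2b\geq0$, we have
\[
g\leq\nu_0+\sum_{j\geq1}2^{-j}(\nu_j-2\nu_0)_+\leq\nu_0+12\sum_{j\geq1}2^{-j}(\sqrt{\nu_j}-\sqrt{\nu_0})^2.
\]
Hence $\sum_yg(y)\leq1+Cr^2J$. The inequality $\log u\leq u-1$ gives $\E\log(g(Y)/\nu'(Y))\leq\sum_yg(y)-1$, and therefore
\begin{equation}\label{step1}
S(\nu')-S(\nu)\leq\E\left[\log\frac{\nu(X)}{g(Y)}\right]+Cr^2J.
\end{equation}
We split the expectation according to whether $X$ belongs to $B_0$.

\medskip
\emph{Step 2: points outside $B_0$.} Fix $x\notin B_0$ with $\nu(x)>0$, and $y\in V$. Define two probability measures and a function by
\[
p(z)=K_r(x,z),\qquad q(z)=\frac{p(z)\nu(z)}{\nu_0(x)},\qquad h(z)=\log\frac{K_r(x,z)}{K_r(y,z)}.
\]
Then $|h|\leq a:=D\,d(x,y)/r$. As $\sum pe^{-h}=1$, Hoeffding's lemma gives $\sum ph\leq a^2/2$. As $\sum qe^{-h}=\nu_0(y)/\nu_0(x)$, Jensen's inequality gives
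\[
\log\frac{\nu_0(x)}{\nu_0(y)}\leq\sum_zq(z)h(z)\leq a\|q-p\|_1+\frac{a^2}2.
\]
Using the Cauchy--Schwarz inequality, then the triangle inequality and \eqref{triangle}, and finally $x\notin B_0$, we get
\[
\|q-p\|_1^2\leq4\|\sqrt q-\sqrt p\|_2^2=\frac4{\nu_0(x)}\sum_zp(z)\Big(f(z)-\sqrt{\nu_0(x)}\Big)^2\leq\frac{16e_0(x)}{\nu_0(x)}\leq\frac{64e_0(x)}{\nu(x)}.
\]
Since $g\geq\nu_0$, we have shown that
\[
\log\frac{\nu(x)}{g(y)}\leq\log\frac{\nu(x)}{\nu_0(x)}+\frac{8D\,d(x,y)}{r}\sqrt{\frac{e_0(x)}{\nu(x)}}+\frac{D^2d(x,y)^2}{2r^2}.
\]
We integrate the first term using \eqref{hell}, and the second using the Cauchy--Schwarz inequality and \eqref{two}. This yields
\begin{equation}\label{step2}
\E\left[\one_{X\notin B_0}\log\frac{\nu(X)}{g(Y)}\right]\leq Cr^2J+CDW\sqrt J+\frac{D^2W^2}{2r^2}.
\end{equation}

\medskip
\emph{Step 3: points of $B_0$.} For $x\in B_0$, let $k=k(x)\geq1$ be the first index such that $x\notin B_k$. It exists because $\nu_j\to\nu$ as $j\to\infty$. Since $\log\nu_k$ is $(D/r_k)$-Lipschitz,
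\[
g(y)\geq2^{-k}\nu_k(y)\geq2^{-k-2}e^{-D\,d(x,y)/r_k}\,\nu(x).
\]
As $(k+2)\log2\leq4^k=r^2/r_k^2$, it follows that
\[
\log\frac{\nu(x)}{g(y)}\leq\frac{r^2}{r_k^2}+\frac{D\,d(x,y)}{r_k}.
\]
Now $x\in B_{k(x)-1}$, so \eqref{two} gives $\E[\one_{X\in B_0}\,r_{k(X)}^{-2}]\leq4\sum_j\nu(B_j)r_j^{-2}\leq CJ$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{step3}
\E\left[\one_{X\in B_0}\log\frac{\nu(X)}{g(Y)}\right]\leq Cr^2J+CDW\sqrt J.
\end{equation}
The theorem follows from \eqref{step1}, \eqref{step2} and \eqref{step3} with $r^2=DW/\sqrt J$.
\end{proof}

It remains to establish the two estimates in \eqref{two}.

\begin{lem}\label{lem_scales}
In the notation of the proof above, we have
\[
\textup{(i)}\ \ \sum_xe_j(x)\leq Cr_j^2J(\nu)\ \text{ for all } j\geq0,\qquad\qquad\textup{(ii)}\ \ \sum_{j\geq0}\frac{\nu(B_j)}{r_j^2}\leq CJ(\nu).
\]
\end{lem}

\begin{proof}
Fix $j$ and write $s=r_j$. Let $\xi$ be uniform on $V$, let $\zeta$ have conditional law $K_s(\xi,\cdot)$, and let $L=d(\xi,\zeta)$. By transitivity, $L$ is independent of $\xi$. We have $Z_s\geq e^{-D}v(s)$ and $v(2^{i+1}s)\leq e^{(i+1)D}v(s)$. Also $D\geq\log(v(1)/v(1/2))\geq\log2$. Thus, for $i\geq2$,
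\[
\P(2^is<L\leq2^{i+1}s)\leq e^{D(i+2-2^i)}\leq2^{i+2-2^i},
\]
and consequently
\begin{equation}\label{moment}
\E[L^2]\leq s^2\Big(16+\sum_{i\geq2}4^{i+1}2^{i+2-2^i}\Big)\leq121s^2.
\end{equation}

Let $(\gamma_0,\dots,\gamma_L)$ be a geodesic from $\xi$ to $\zeta$, chosen uniformly at random. Given $L$, its law is invariant under the automorphisms of $G$, so each $\gamma_i$ is uniform on $V$. Hence, for any nonnegative function $\phi$,
\begin{equation}\label{paths}
|V|\ \E\Big[\sum_{i=1}^L\phi(\gamma_{i-1},\gamma_i)\,\Big|\,L\Big]\leq L\sum_{u\sim w}\phi(u,w),
\end{equation}
where the last sum runs over ordered pairs of neighbors. Taking $\phi(u,w)=(f(u)-f(w))^2$ and applying the Cauchy--Schwarz inequality along the path, we get
\[
\sum_xe_j(x)=|V|\,\E[(f(\zeta)-f(\xi))^2]\leq2\,\E[L^2]\,J(\nu).
\]
With \eqref{moment}, this proves (i).

For (ii), set $\delta(u,w)=(\nu(u)-\nu(w))_+$ and
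\[
\phi_j(u,w)=\delta(u,w)\,\one\Big\{\delta(u,w)>\frac{\nu(u)}{88r_j}\Big\}.
\]
Condition on $\xi=x$, where $x\in B_j$. By Markov's inequality, the event $\nu(\zeta)\geq\nu(x)/2$ has probability at most $1/2$, and the event $L>22s$ has probability at most $1/4$. So, with probability at least $1/4$,
\begin{equation}\label{event}
\nu(\zeta)<\nu(x)/2\qquad\text{and}\qquad1\leq L\leq22s.
\end{equation}

On this event, the truncated function $\min(\nu,\nu(x))$ decreases by more than $\nu(x)/2$ along the geodesic. Consider one step $(u,w)$ of the geodesic. If $\phi_j(u,w)=0$, then $\nu(w)\geq(1-\frac1{88s})\nu(u)$, and the truncated function decreases by at most $\nu(x)/(88s)$. Together, these steps account for at most $\nu(x)/4$. On any other step, the decrease is at most $\phi_j(u,w)$. Hence \eqref{event} implies $\sum_i\phi_j(\gamma_{i-1},\gamma_i)\geq\nu(x)/4$. Summing over $x\in B_j$ and using \eqref{paths},
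\[
\frac{\nu(B_j)}{16}\leq|V|\,\E\Big[\one_{L\leq22s}\sum_{i=1}^L\phi_j(\gamma_{i-1},\gamma_i)\Big]\leq22r_j\sum_{u\sim w}\phi_j(u,w).
\]

We now divide by $r_j^2$ and sum over $j$. A pair $(u,w)$ contributes only when $1/r_j<88\,\delta(u,w)/\nu(u)$, and these values of $1/r_j$ add up to at most $176\,\delta(u,w)/\nu(u)$. Therefore
\[
\sum_{j\geq0}\frac{\nu(B_j)}{r_j^2}\leq C\sum_{u\sim w,\ \nu(u)>\nu(w)}\frac{(\nu(u)-\nu(w))^2}{\nu(u)}\leq CJ(\nu),
\]
because $(a-b)^2/a\leq4(\sqrt a-\sqrt b)^2$ for $a>b\geq0$.
\end{proof}

As a first application, $\Z$ can be replaced by any virtually nilpotent group.

\begin{cor}\label{cor_nil}
If $\Gamma$ is finitely generated and virtually nilpotent, then $\kappa(Q)$ is bounded over all finite quotients $Q$ of $\Gamma$.
\end{cor}

\begin{proof}
By the Bass--Guivarc'h theorem \cite{Bass}, $v_\Gamma(r)$ is comparable to $(1+r)^k$ for some $k$. Take a maximal subset of the ball of radius $2r$ whose points are at mutual distance greater than $r$. It has at most $v_\Gamma(5r/2)/v_\Gamma(r/2)$ points, which is bounded in $r$, and the balls of radius $r$ around them cover the ball of radius $2r$. This covering projects to $Q$, so $D(Q)$ is bounded.
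\end{proof}

\section{Lamplighters and amenable groups}

We now turn to lower bounds. An element of the lamplighter group $\mathcal L_N=(\Z/2\Z)\wr(\Z/N\Z)$ consists of a configuration of lamps on $\Z/N\Z$ and the position of a marker. The three standard generators move the marker one step in either direction, or switch the lamp under it. We say that a sequence $(Q_i)$ of finite quotients \emph{approximates} a group $\Gamma$ if each nontrivial element of $\Gamma$ has nontrivial image in $Q_i$ for all large $i$.

\begin{thm}\label{thm_lower}
\begin{enumerate}
\item[(a)] For all large $N$, we have $\kappa(\mathcal L_N)\geq c\log|\mathcal L_N|\geq c\,D(\mathcal L_N)$.
\item[(b)] Let $\Gamma$ be a finitely generated amenable group of exponential growth, or the first Grigorchuk group. If $(Q_i)$ approximates $\Gamma$, then $\kappa(Q_i)\to\infty$.
\end{enumerate}
\end{thm}

Part (a) shows that Theorem \ref{thm_trans} is optimal up to the value of $C$.

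\begin{rmq}
A finitely generated elementary amenable group is virtually nilpotent or has exponential growth \cite{Chou}. If such a group is residually finite, it follows that $\kappa$ is bounded over its finite quotients if and only if it is virtually nilpotent.
\end{rmq}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
For a probability measure $\theta$ on a group $\Gamma$, let $\tau(\theta)^2=\sum_g\theta(g)|g|^2$. Lemma \ref{lem_net} below provides $A$, depending only on $|\Sigma|$, such that
\begin{equation}\label{obstruction}
\log v_Q(R)\leq S(\theta)+A+A\,\kappa(Q)\,(R+\tau(\theta))\sqrt{J(\theta)}
\end{equation}
for every finite quotient $Q$, every $R\geq1$ and every finitely supported $\theta$.

\medskip
(a) Take $\Gamma=(\Z/2\Z)\wr\Z$ and $k=\lfloor N/4\rfloor$. Under $\theta$, let the lamps in $\{-k,\dots,k\}$ be independent and uniform, let the other lamps be off, and let the marker be independently at $j$ with probability proportional to $(k-|j|)_+^2$. The switch preserves $\theta$, so only the moves contribute to $J(\theta)$. We find
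\[
J(\theta)=\frac{2k}{\sum_j(k-|j|)_+^2}\leq\frac3{k^2},\qquad S(\theta)\leq\Big(\frac N2+1\Big)\log2+\log N,\qquad\tau(\theta)\leq2N.
\]
The group $\mathcal L_N$ has $N2^N$ elements and diameter at most $3N$. With $R=3N$, \eqref{obstruction} gives $\frac N2\log2\leq C+C\kappa(\mathcal L_N)$, which proves (a).

\medskip
(b) Suppose that $\kappa(Q_i)\leq K$ along a subsequence. For fixed $R$ we have $v_{Q_i}(R)=v_\Gamma(R)$ for all large $i$. Hence
\begin{equation}\label{limit}
\log v_\Gamma(R)\leq S(\theta)+A+AK(R+\tau(\theta))\sqrt{J(\theta)}
\end{equation}
for all $R\geq 1$ and all finitely supported $\theta$. In particular, $\lim_RR^{-1}\log v_\Gamma(R)\leq AK\sqrt{J(\theta)}$. If $\Gamma$ is amenable, uniform measures on F\o lner sets make $J(\theta)$ arbitrarily small, so $\Gamma$ cannot have exponential growth.

Now let $\Gamma$ be the first Grigorchuk group. Let $\omega$ be uniform on $\Sigma\cup\{e\}$, and let $\theta_k=\omega^{*k}$. We use two known results. The first, due to Matte Bon, is that $S(\theta_k)=O(\sqrt k\log^{3/2}k)$; combine \cite[Theorem 1.2]{MB1} with \cite[Proposition 3.7 and Lemma 4.5]{MB2}. We only need $S(\theta_k)=O(k^{3/5})$. The second, due to Erschler and Zheng \cite{EZ}, is that
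\begin{equation}\label{ez}
\lim_{R\to\infty}\frac{\log\log v_\Gamma(R)}{\log R}=0.767\ldots
\end{equation}

Let $\theta_k^s$ be the right translate of $\theta_k$ by $s$. As in \cite{EK,BDKY}, we have
\[
S(\theta_{k+1})-S(\theta_k)=\sum_s\omega(s)H(\theta_k^s|\theta_{k+1})\geq\sum_s\omega(s)\big\|\sqrt{\theta_k^s}-\sqrt{\theta_{k+1}}\big\|_2^2.
\]
Since $\omega(e)>0$, the triangle inequality shows that the right-hand side is at least a constant multiple of $J(\theta_k)$. Summing over $m\leq k<2m$, we find an index $k$ in this range with $J(\theta_k)=O(m^{-2/5})$. The Varopoulos--Carne bound $\theta_k(g)\leq2e^{-|g|^2/(2k)}$ \cite{Car} gives $\tau(\theta_k)^2\leq2k(S(\theta_k)+\log2)=O(m^{8/5})$. Taking $\theta=\theta_k$ and $R=m^{4/5}$ in \eqref{limit}, we obtain $\log v_\Gamma(R)=O(m^{3/5})=O(R^{3/4})$. This contradicts \eqref{ez}.
\end{proof}

To prove \eqref{obstruction}, we test the HWI inequality on a measure made of copies of $\theta$ placed at the points of a net.

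\begin{lem}\label{lem_net}
There is a constant $A$, depending only on $|\Sigma|$, such that \eqref{obstruction} holds for all finite quotients $Q$ of $\Gamma$, all $R\geq1$ and all finitely supported probability measures $\theta$ on $\Gamma$.
\end{lem}

\begin{proof}
We allow $A$ to change from line to line. Let $b=2|\Sigma|$, and let $\sigma$ be the probability measure on $\Gamma$ proportional to $b^{-|g|}$. It gives mass at most $2^{-\ell}$ to the sphere of radius $\ell$, so $S(\sigma)\leq A$ and $\tau(\sigma)\leq A$.

Let $\mathcal N\subset Q$ be a maximal set of points at mutual distance greater than $2R$. Then $|\mathcal N|\leq|Q|/v_Q(R)$. Let $Y$ be uniform on $Q$, and let $U$ be a point of $\mathcal N$ closest to $Y$, so that $d(U,Y)\leq2R$. Take $Z\sim\theta$ and $Z'\sim\sigma$, independent of each other and of $(U,Y)$. Let $\alpha$ and $\nu$ be the laws in $Q$ of $UZ$ and $UZZ'$. Then $\nu$ has full support and $S(\nu)\leq\log|\mathcal N|+S(\theta)+S(\sigma)$. Thus
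\[
H(\nu|\mu)\geq\log v_Q(R)-S(\theta)-A,\qquad W_2(\nu,\mu)\leq2R+\tau(\theta)+A.
\]
It remains to check that $I(\nu|\mu)\leq AJ(\theta)$.

Since $\sigma(gs)\leq b\,\sigma(g)$ for $s\in\Sigma$, the values of $\nu$ at two neighbors are within a factor $b$ of each other. Hence $I(\nu|\mu)\leq AJ(\nu)$. Next, $\nu(x)=\sum_g\sigma(g)\alpha(xg^{-1})$, so \eqref{triangle} and \eqref{word} give
\[
\|\sqrt\nu-\sqrt\alpha\|_2^2\leq2\tau(\sigma)^2J(\alpha).
\]
As $\cE(h)\leq2|\Sigma|\,\|h\|_2^2$ for every $h$, we deduce $J(\nu)\leq AJ(\alpha)$. Finally, $\alpha$ is a mixture of left translates of the image of $\theta$ in $Q$. The function $(t,t')\mapsto(\sqrt t-\sqrt{t'})^2$ is convex and homogeneous of degree one, so $J(\alpha)\leq J(\theta)$.
\end{proof}

\section{Matrix groups modulo a prime}

Let $\Gamma$ be a finitely generated subgroup of $\GL_n(\Q)$. We consider the primes $p$ that divide no denominator of an entry of an element of $\Sigma$. For such $p$, let $\pi_p$ be reduction modulo $p$, and let $\Gamma_p=\pi_p(\Gamma)$.

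Let $\mathbf G$ be the Zariski closure of $\Gamma$, and let $\mathbf P$ be the last term of the derived series of its identity component $\mathbf G^\circ$. The group $\mathbf P$ is connected, perfect, normal in $\mathbf G$ and defined over $\Q$, and $\mathbf G^\circ/\mathbf P$ is solvable.

\begin{thm}\label{thm_matrix}
If $\Gamma/(\Gamma\cap\mathbf P)$ is virtually nilpotent, then $\sup_p\kappa(\Gamma_p)<\infty$. Otherwise, $\kappa(\Gamma_p)\to\infty$ as $p\to\infty$.
\end{thm}

The torus $\Z/p\Z$ corresponds to the group generated by $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. If we add the generator $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, then $\kappa$ remains bounded. If we add $\left(\begin{smallmatrix}2&0\\0&1\end{smallmatrix}\right)$ instead, it tends to infinity.

The proof uses two results about a finitely generated group $\Lambda\subset\GL_n(\Q)$ whose Zariski closure $\mathbf P$ is connected and perfect.
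\begin{itemize}
\item \emph{Strong approximation} (Nori \cite{Nori}; see also \cite[Section 3]{SGV}). For large $p$, the index of $\pi_p(\Lambda)$ in $\mathbf P(\mathbb F_p)$ is bounded independently of $p$.
\item \emph{Expansion} (Salehi Golsefidy and Varj\'u \cite[Theorem 1]{SGV}). The Cayley graphs of the groups $\pi_p(\Lambda)$, for a fixed finite symmetric generating set of $\Lambda$, form a family of expanders. Equivalently, their spectral gaps are bounded away from zero.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm_matrix}]
Set $M=\Gamma\cap\mathbf P$ and $M_p=\pi_p(M)$. Then $\Gamma/M$ is virtually solvable, and $\Gamma_p/M_p$ is one of its finite quotients.

Suppose first that $\Gamma/M$ is not virtually nilpotent. It is amenable, and it has exponential growth by the Milnor--Wolf theorem \cite{Mil,Wolf}. If $\gamma\in\Gamma\setminus M$, some integer polynomial in the matrix entries vanishes on $\mathbf P$ but not at $\gamma$, so $\pi_p(\gamma)\notin M_p$ for large $p$. Thus the groups $\Gamma_p/M_p$ approximate $\Gamma/M$. By Lemma \ref{lem_ext} below and Theorem \ref{thm_lower},
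\[
\kappa(\Gamma_p)\geq\kappa(\Gamma_p/M_p)\longrightarrow\infty.
\]

Suppose now that $\Gamma/M$ is virtually nilpotent. Then $\kappa(\Gamma_p/M_p)$ is bounded, by Corollary \ref{cor_nil}. By Lemma \ref{lem_ext}, it suffices to find $\lambda>0$, independent of $p$, such that
\begin{equation}\label{relgap}
\lambda\,\|f-\Pi f\|_2^2\leq\cE(f)
\end{equation}
for all functions $f$ on $\Gamma_p$, where $\Pi$ averages over the cosets of $M_p$. This is trivial if $\mathbf P$ is trivial, so we assume that it is not. The group $M$ need not be finitely generated, and we first replace it by a finitely generated subgroup with the same reductions.

Since $M$ contains all sufficiently deep terms of the derived series of $\Gamma\cap\mathbf G^\circ$, it is Zariski dense in $\mathbf P$. A standard argument gives a finitely generated dense subgroup. Choose a finitely generated $\Lambda_0\subset M$ whose closure has maximal dimension, and let $\mathbf H$ be the identity component of this closure. Every finitely generated group between $\Lambda_0$ and $M$ normalizes $\mathbf H$ and is finite modulo $\mathbf H$. So $\mathbf H$ is normal in $\mathbf P$, and the image of $M$ in $\mathbf P/\mathbf H$ is dense and locally finite. By the Jordan--Schur theorem this image is virtually abelian. As $\mathbf P/\mathbf H$ is connected and perfect, it must be trivial, and $\Lambda_0$ is dense in $\mathbf P$.

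The group $\Gamma/M$ is finitely presented, so we may enlarge $\Lambda_0$ and assume that its normal closure in $\Gamma$ is $M$. Let $\Lambda_{j+1}$ be generated by $\Lambda_j$ and its conjugates by the elements of $\Sigma$. If $\pi_p(\Lambda_{j+1})=\pi_p(\Lambda_j)$, then this group is normal in $\Gamma_p$, and hence equal to $M_p$. So the indices $[M_p:\pi_p(\Lambda_j)]$ decrease strictly with $j$ until they reach $1$. By strong approximation, $[M_p:\pi_p(\Lambda_0)]$ is at most some integer $m$ independent of $p$. Therefore $\pi_p(\Lambda_m)=M_p$ for all $p$.

Let $T$ be a finite symmetric generating set of $\Lambda_m$. We apply the expansion theorem for $\Lambda_m$ on each coset of $M_p$, and then \eqref{word}. For some $\epsilon>0$ independent of $p$, this gives
\[
\epsilon\,\|f-\Pi f\|_2^2\leq\sum_{t\in T}\sum_{x\in\Gamma_p}(f(xt)-f(x))^2\leq2\Big(\sum_{t\in T}|t|^2\Big)\cE(f),
\]
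which is \eqref{relgap}.
\end{proof}

We finish with the comparison between a group and its quotient that was used above. Its case $M=Q$ is an HWI inequality for expanding Cayley graphs.

\begin{lem}\label{lem_ext}
Let $Q$ be a finite group generated by $\Sigma$, let $M$ be a normal subgroup, and let $\Pi$ be the operator that averages over the cosets of $M$. Then $\kappa(Q/M)\leq\kappa(Q)$. If moreover \eqref{relgap} holds for some $\lambda>0$ and all functions $f$ on $Q$, then
\[
\kappa(Q)\leq\kappa(Q/M)+\frac{C\log(1+|\Sigma|)}{\sqrt\lambda}.
\]
\end{lem}

\begin{proof}
Let $\nu$ have full support on $Q$, let $\bar\nu=\Pi\nu$, and let $\nu^*,\mu^*$ be the images of $\nu,\mu$ in $Q/M$. We have
\begin{equation}\label{project}
H(\nu^*|\mu^*)=H(\bar\nu|\mu),\qquad I(\nu^*|\mu^*)\leq I(\nu|\mu),\qquad W_2(\nu^*,\mu^*)\leq W_2(\nu,\mu).
\end{equation}
The second relation follows from the log-sum inequality, and the third holds because the projection is $1$-Lipschitz. Both are equalities when $\nu=\bar\nu$. For $W_2$, this is seen by lifting a coupling $(X^*,Y^*)$: take $X$ uniform in the coset $X^*$ and $Y=Xw$, where $w$ is a shortest word with $X^*w=Y^*$. Hence $\kappa(Q/M)\leq\kappa(Q)$.

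For the other bound, write $W=W_2(\nu,\mu)$, $\eta=\|\sqrt\nu-\sqrt{\bar\nu}\|_2$ and $a=\log(1+|\Sigma|)$. We claim that
\begin{equation}\label{claim}
\eta^2\leq\frac{2J(\nu)}\lambda\qquad\text{and}\qquad H(\nu|\bar\nu)\leq Ca\,W\eta.
\end{equation}
Since $H(\nu|\mu)=H(\nu|\bar\nu)+H(\bar\nu|\mu)$, the lemma follows from \eqref{project} and \eqref{claim}.

Let $f=\sqrt\nu$. On each coset $0\leq\Pi f\leq\sqrt{\bar\nu}$, and the average of $(f-\sqrt{\bar\nu})^2$ is
\[
2\sqrt{\bar\nu}\,(\sqrt{\bar\nu}-\Pi f)\leq2\big(\bar\nu-(\Pi f)^2\big).
\]
So $\eta^2\leq2\|f-\Pi f\|_2^2$, which proves the first part of \eqref{claim}.

For the second part, let $(X,Y)$ be an optimal coupling of $\nu$ and $\mu$. Since $d$ takes integer values,
\[
\|\bar\nu-\mu\|_1\leq\|\nu-\mu\|_1\leq2\P(X\neq Y)\leq2W^2.
\]
In particular $\eta^2\leq\|\nu-\bar\nu\|_1\leq4W^2$, and so $\eta^2\leq2W\eta$. Let $B=\{\nu>4\bar\nu\}$, which satisfies $\nu(B)\leq4\eta^2$. Write $\rho=\nu/\mu$ and $\bar\rho=\bar\nu/\mu$. We use \eqref{hell} outside $B$. On $B$ we use
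\[
\log(\nu/\bar\nu)\leq\log4+\one_{\rho>4}\log\rho+\one_{\bar\rho<1}\log(1/\bar\rho)
\]
and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{last}
H(\nu|\bar\nu)\leq C\eta^2+2\eta\Big(\sum_{\rho>4}\nu\log^2\rho\Big)^{1/2}+2\eta\Big(\sum_{\bar\rho<1}\nu\log^2\bar\rho\Big)^{1/2}.
\end{equation}

In the last sum we may replace $\nu$ by $\bar\nu=\bar\rho\mu$, because $\bar\rho$ is constant on cosets. Since $u\log^2u\leq(1-u)^2\leq1-u$ on $(0,1]$, this sum is at most $\frac12\|\bar\nu-\mu\|_1\leq W^2$.

For the other sum, fix $x$ with $\rho(x)>4$, and let $\ell=\lfloor(\log\rho(x))/(2a)\rfloor$. As $Y$ is uniform,
\[
\P(d(X,Y)\leq\ell\mid X=x)\leq\frac{v_Q(\ell)}{\rho(x)}\leq\frac{e^{a\ell}}{\rho(x)}\leq\rho(x)^{-1/2}\leq\frac12.
\]
Therefore $\E[d(X,Y)^2\mid X=x]\geq(\ell+1)^2/2\geq(\log\rho(x))^2/(8a^2)$, and the sum is at most $8a^2W^2$. Inserting these bounds in \eqref{last} proves \eqref{claim}.
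\end{proof}

\end{document}
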